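# A Short Proof of the Bias Expansion for Monte Carlo Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

The expected logarithm of a positive unbiased likelihood estimator is a lower bound on the log-likelihood. Maddison et al. showed that, when the estimator has a bounded inverse moment, the gap is half the relative variance, up to an error of the order of the square root of the sixth central moment. We reprove their result in full without a formula for the Taylor remainder. The expansion follows from one application of Cauchy–Schwarz and the fact that a continuous function vanishing at both ends of $(0,\infty)$ is bounded. The same argument handles any moment above the second. It also shows that a squared logarithm can replace the inverse moment, and that nothing growing more slowly can.

## 1 Introduction

Latent variable models are often trained by maximizing the expected logarithm of a likelihood estimator, obtained from importance sampling [1, 2] or from a particle filter [3, 4, 5]. To choose between such objectives, one needs to know how far each lies below the log-likelihood. The main theoretical result of Maddison et al. [3, Proposition 1] answers this for a generic estimator. The objective is a lower bound, it is consistent, and its bias is governed by the estimator's relative variance. The first two claims follow from standard facts. This paper simplifies the proof of the third.

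To describe the argument, let $R$ be the estimator divided by its mean, and define $h$ on $(0,\infty)$ by $h(1)=1/3$ and

$$
\log r=(r-1)-\tfrac12(r-1)^2+(r-1)^3h(r). \tag{1}
$$

The function $r\,h(r)^2$ is continuous and tends to zero at $0$ and at $\infty$, so it is at most some constant $K$. Taking expectations in (1) and applying Cauchy–Schwarz gives

$$
\Big|-\mathbb E[\log R]-\tfrac12\operatorname{var}(R)\Big|
=\Big|\mathbb E\big[(R-1)^3h(R)\big]\Big|
\le\sqrt{K\,\mathbb E[(R-1)^6]\,\mathbb E[R^{-1}]}. \tag{2}
$$

This is the expansion. Bounding a Taylor quotient by inspecting its limits is a familiar device, applied to Jensen gaps in [6]. Our observation is that, with the weight $r$, it replaces all of the remainder estimation in [3].

In Section 2 we review the existing arguments. In Section 3 we state the result, and in Section 4 we use the same function $h$ to weaken each of its moment assumptions. We close with related work. Complete proofs are in the Appendix.

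## 2 Background

The proof in [3] has four steps. With $\Delta=R-1$, it

1. represents the Taylor remainder as $\int_0^\Delta t^2/(1+t)\,dt$;
2. applies Cauchy–Schwarz to this integral, separating $t^2$ from $1/(1+t)$;
3. evaluates the two resulting integrals and regroups the powers of $\Delta$;
4. applies Cauchy–Schwarz again, now to the expectation.

Domke and Sheldon [7] follow this route for i.i.d. averages, with a remainder estimate that needs fewer moments. Chérief-Abdellatif et al. [8, Appendix D] use an integral representation to bound the remainder by $(r-1)^2|\log r|$. That bound can replace steps 2 and 3 if one adds the inequality $|\log r|\le|r-1|/\sqrt r$.

Each of these arguments computes an explicit bound on the remainder that is valid on the whole half-line. The expansion only requires that some constant exist, and this is decided by the behaviour at $0$, $1$ and $\infty$. We therefore keep step 4 and replace steps 1–3 by three limits.

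## 3 Monte Carlo Objectives (MCOs)

Fix an observation $x$ with marginal likelihood $0<p(x)<\infty$.

**Definition 1.** *Monte Carlo Objectives* [2, 3]. For each $N\in\mathbb N$, let $\hat p_N(x)$ be a positive random variable with mean $p(x)$. The associated MCO is $\mathcal L_N(x,p)=\mathbb E[\log\hat p_N(x)]$.

No structure is imposed on the estimator, so the definition covers both the importance weighted bound (IWAE) of [1] and the filtering variational objectives of [3]. The following is Proposition 1 of [3], with the same hypotheses and conclusions.

**Proposition 1.** *Bound, Consistency and Bias of MCOs.* Every MCO has the following properties.

(a) (Bound) $\mathcal L_N(x,p)\le\log p(x)$.

(b) (Consistency) Suppose that $\hat p_N(x)\to p(x)$ almost surely and that the variables $\log\hat p_N(x)$ are uniformly integrable. Then $\mathcal L_N(x,p)\to\log p(x)$.

(c) (Asymptotic Bias) Suppose that $\limsup_{N\to\infty}\mathbb E[\hat p_N(x)^{-1}]<\infty$. Then, with $g(N)=\mathbb E[(\hat p_N(x)-p(x))^6]$,

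$$
\log p(x)-\mathcal L_N(x,p)=\frac12\operatorname{var}\left(\frac{\hat p_N(x)}{p(x)}\right)+\mathcal O\big(\sqrt{g(N)}\big). \tag{3}
$$

*Proof.* The argument for (c) is (1)–(2). The Appendix gives all three parts line by line. ∎

The proof does not produce a value for $K$, and the statement does not need one. The calculation in [3] gives $K=1/5$. For readers who want this constant, the Appendix recovers it separately from the mean value theorem.

## 4 Weaker Assumptions

Proposition 1 does not depend on this section. Write

$$
R_N=\frac{\hat p_N(x)}{p(x)},\qquad \mathcal E(R)=-\mathbb E[\log R]-\tfrac12\operatorname{var}(R),
$$

so that $\mathcal E(R_N)$ is the error term in (3).

### 4.1 Other Moments

To use a moment other than the sixth, we only have to check the same three limits with other exponents.

**Proposition 2.** *Bias under Other Moments.* Let $m>2$ and $\theta<1$ satisfy $3/(m+1)\le\theta\le3/m$. There is a constant $C=C(m,\theta)$ such that

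$$
|\mathcal E(R)|\le C\,\big(\mathbb E|R-1|^m\big)^{\theta}\,\big(\mathbb E[R^{-1}]\big)^{1-\theta}
$$

for every positive $R$ of mean one for which both moments on the right are finite.

*Proof.* Given in the Appendix. ∎

The case $m=6$, $\theta=1/2$ is (2). The proposition also recovers [7, Theorem 3]. For an average of $N$ i.i.d. weights with a finite moment of order $m>2$, the Marcinkiewicz–Zygmund inequality gives $\mathbb E|R_N-1|^m=\mathcal O(N^{-m/2})$ (see, e.g., [9, Lemma 1]). If the inverse moment is eventually bounded, the choice $\theta=3/(m+1)$ then yields $\mathcal E(R_N)=\mathcal O(N^{-3m/(2m+2)})=o(1/N)$.

### 4.2 Sharpness

In (2), the inverse moment serves only to bound $\mathbb E[h(R)^2]$, and $h(r)^2$ grows like $(\log r)^2$ near zero. This is exactly the growth needed.

**Proposition 3.** *The Sharp Condition at Zero.* Let $\psi:(0,\infty)\to[0,\infty)$ be nonincreasing. The expansion (3) holds for every MCO satisfying $\limsup_{N\to\infty}\mathbb E[\psi(R_N)]<\infty$ if and only if

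$$
\liminf_{r\to0}\frac{\psi(r)}{(\log r)^2}>0. \tag{4}
$$

*Proof.* Given in the Appendix. ∎

The weaker condition matters in ordinary examples. Consider IWAE with a Gaussian posterior and a Student-$t$ proposal with more than four degrees of freedom. We show in the Appendix that the inverse moment is infinite for every $N$, while Proposition 3 still gives (3).

## 5 Related Work

Proposition 1 is due to Maddison et al. [3], as is the final Cauchy–Schwarz step that pairs the sixth moment with the inverse moment. We claim no novelty for parts (a) and (b). Our proofs of them write out the usual arguments behind Jensen's inequality and Vitali's theorem, which [3] cites.

The closest work in method concerns general Jensen gaps. Liao and Berg [10] divide the first-order Taylor remainder by the squared deviation and take the extreme values of the quotient. Gao, Sitharam and Roitberg [6, Theorem 1] show that a similar quotient is bounded by examining it near the mean and at infinity. For the logarithm, both upper bounds require a random variable bounded away from zero. We go one order further, and the weight $r$ removes that restriction.

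Logarithmic moments have been used to control the singularity before. Goda, Hironaka and Iwamoto [9] combine them with Hölder's inequality to bound the first-order remainder for i.i.d. averages. The estimate of [8] quoted in Section 2 is a second-order bound of the same kind. The sufficiency half of Proposition 3 is close to these results. We are not aware of an earlier statement of the converse.

Other analyses of the gap include higher-order expansions for IWAE [11], bounds through the median [12], and comparisons in the convex order [13]. The last of these also gives examples in which a smaller variance comes with a looser bound.

## 6 Conclusions

We proved the bias expansion for Monte Carlo objectives from the boundedness of one function and one use of Cauchy–Schwarz. The original proof was already short, and what we remove is its integral representation and the estimates built on it. The role of each assumption is then visible: the behaviour of $h$ at $1$ and $\infty$ determines which central moments can be used, and its behaviour at $0$ determines the condition on small values of the estimator.

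## Appendix

### Proof of Proposition 1.

The variable $R_N=\hat p_N(x)/p(x)$ has mean one, and $\log p(x)-\mathcal L_N(x,p)=-\mathbb E[\log R_N]$.

**(a)** Since $\log R_N\le R_N-1$, the expectation $\mathbb E[\log R_N]$ exists in $[-\infty,0]$.

**(b)** Fix $\varepsilon>0$ and let $A_N=\{\log R_N<-\varepsilon\}$. By (a),

$$
0\le-\mathbb E[\log R_N]\le\varepsilon+\mathbb E\big[|\log R_N|\,\mathbb 1_{A_N}\big].
$$

Consistency gives $\mathbb P(A_N)\to0$. The variables $\log R_N=\log\hat p_N(x)-\log p(x)$ are uniformly integrable, so the last expectation tends to zero. As $\varepsilon$ is arbitrary, $\mathbb E[\log R_N]\to0$.

**(c)** Let

$$
h(r)=\frac{\log r-(r-1)+\frac12(r-1)^2}{(r-1)^3},\qquad h(1)=\frac13 .
$$

The power series of $\log$ at $1$ shows that $h$ is continuous there, and hence on $(0,\infty)$. Keeping the dominant term of the numerator,

$$
h(r)\sim\log(1/r)\quad(r\to0),\qquad h(r)\sim\frac1{2r}\quad(r\to\infty). \tag{5}
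$$

So the continuous function $r\,h(r)^2$ tends to zero at both ends, and is bounded by an absolute constant $K$. By Cauchy–Schwarz,

$$
\Big(\mathbb E\big|(R_N-1)^3h(R_N)\big|\Big)^2
\le\mathbb E[(R_N-1)^6]\;\mathbb E[h(R_N)^2]
\le\frac{g(N)}{p(x)^6}\,K\,\mathbb E[R_N^{-1}]. \tag{6}
$$

The right side is $\mathcal O(g(N))$ by hypothesis. If $g(N)=\infty$, then (3) asserts nothing for that $N$. Otherwise the variance is finite, and for large $N$ we may take expectations in (1) to get

$$
-\mathbb E[\log R_N]=\tfrac12\operatorname{var}(R_N)-\mathbb E\big[(R_N-1)^3h(R_N)\big]
=\tfrac12\operatorname{var}(R_N)+\mathcal O\big(\sqrt{g(N)}\big).\qquad∎
$$

### An explicit constant.

The functions $F(r)=(r-1)^3h(r)$ and $G(r)=(r-1)^3/\sqrt r$ vanish at $1$, and

$$
F'(s)=\frac{(s-1)^2}{s},\qquad G'(s)=\frac{(s-1)^2(5s+1)}{2s^{3/2}}.
$$

For $r\ne1$, Cauchy's mean value theorem gives an $s$ strictly between $1$ and $r$ with

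$$
\sqrt r\,h(r)=\frac{F(r)}{G(r)}=\frac{F'(s)}{G'(s)}=\frac{2\sqrt s}{5s+1}\in\Big(0,\frac1{\sqrt5}\Big].
$$

Also $h(1)^2=1/9$. Thus one may take $K=1/5$.

### Proof of Proposition 2.

Consider $u(r)=|r-1|^{3-m\theta}\,|h(r)|\,r^{1-\theta}$, with the convention $0^0=1$. It is continuous because $m\theta\le3$. By (5), it tends to zero at $0$ because $\theta<1$. At $\infty$ it is asymptotic to $\frac12r^{3-(m+1)\theta}$, which stays bounded because $(m+1)\theta\ge3$. Hence $u\le C$ for some $C$, and so

$$
\big|(r-1)^3h(r)\big|\le C\,\big(|r-1|^m\big)^\theta\,\big(r^{-1}\big)^{1-\theta}.
$$

Since $\mathcal E(R)=-\mathbb E[(R-1)^3h(R)]$, Hölder's inequality with exponents $1/\theta$ and $1/(1-\theta)$ gives the claim. ∎

### Proof of Proposition 3.

Suppose (4) holds. By (5), $h^2/\psi$ is bounded near zero, and $h$ is bounded on $[a,\infty)$ for each $a>0$. So $h^2\le K'(1+\psi)$ for some constant $K'$. Using this for the second inequality of (6) proves (3).

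Suppose (4) fails. Choose $r_N\to0$ such that $L_N=\log(1/r_N)\ge2$ and $\psi(r_N)/L_N^2\to0$. Set

$$
\varepsilon_N=\frac1{L_N+\psi(r_N)}\le\frac12,\qquad
d_N=\frac{\varepsilon_N(1-r_N)}{1-\varepsilon_N}\in(0,1],
$$

and note that $\varepsilon_NL_N^2\to\infty$. Let $R_N$ equal $r_N$ with probability $\varepsilon_N$ and $1+d_N$ otherwise. Then $R_N$ has mean one and $\mathbb E[\psi(R_N)]\le1+\psi(1)$.

We have $|R_N-1|\le1$ and $\mathbb E|R_N-1|=2\varepsilon_N(1-r_N)$, so the second and sixth central moments are both at most $2\varepsilon_N$. Since $\log(1+d_N)\le d_N$,

$$
-\mathbb E[\log R_N]\ge\varepsilon_NL_N-(1-\varepsilon_N)d_N\ge\varepsilon_N(L_N-1).
$$

Therefore

$$
\frac{\mathcal E(R_N)}{\sqrt{\mathbb E[(R_N-1)^6]}}\ge\frac{\varepsilon_N(L_N-2)}{\sqrt{2\varepsilon_N}}\longrightarrow\infty,
$$

and (3) fails for the estimator $\hat p_N(x)=p(x)R_N$. ∎

### A Student-$t$ proposal.

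Let the posterior be standard normal and let the proposal be Student-$t$ with $\nu>4$ degrees of freedom. For IWAE, $R_N$ is the average of $N$ independent copies of

$$
w(z)=c_\nu\,e^{-z^2/2}\,(1+z^2/\nu)^{(\nu+1)/2},
$$

with $z$ drawn from the proposal. These weights are bounded, so $g(N)$ is finite.

For fixed $N$ and large $s$, all $N$ draws exceed $s$ with probability at least a constant times $s^{-\nu N}$. On that event $R_N\le e^{-s^2/4}$. Letting $s\to\infty$ shows that $\mathbb E[R_N^{-1}]=\infty$.

Now take $\psi(r)=\max(0,-\log r)^2$, which is nonincreasing and satisfies (4). It is also convex, so Jensen's inequality gives $\mathbb E[\psi(R_N)]\le\mathbb E[\psi(w(z))]$, as in [9]. The right side is finite because $|\log w(z)|=\mathcal O(1+z^2)$ and $\mathbb E[z^4]<\infty$. Proposition 3 therefore applies.
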